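# A Short Proof of the Estimation Limits for Autoregressive Processes with Compressive Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rao, Javidi, Eldar and Goldsmith gave minimax lower bounds for estimating a sparse or low-rank transition matrix of a vector autoregressive (VAR) process from random projections of its state. We give a short, self-contained proof of this theorem, with explicit constants and for every sample size. The proof compares systems that differ in the sign of one entry. These systems have identical variances, so one symmetry argument gives the loss due to compression in both measurement models. We also prove the accompanying covariance lower bounds, and the covariance upper bound with a correction needed for small samples.**

***Index Terms*—autoregressive processes, compressive measurements, system identification, covariance estimation, minimax lower bounds.**

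## I. Introduction

A VAR process in $\mathbf R^n$ follows the recursion

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_w),\qquad x_0=0. \tag{1}$$

When sensing or communication is expensive, an observer may record only a random $m$-dimensional projection of each of $x_1,\dots,x_T$. Rao, Javidi, Eldar and Goldsmith [1] asked how well the transition matrix $A$ and the stationary covariance can then be learned. Their central result [1, Theorem 2] says that every estimator of $A$ has worst-case error of order at least $\frac nm\sqrt{s/T}$ in operator norm over $s$-sparse matrices, and $\frac nm\sqrt{nr/T}$ in Frobenius norm over rank-$r$ matrices.

### A. Contribution

We prove this result in full as Theorem 2. The idea is easiest to see for subsampling. A change in a variance is visible whenever one coordinate is sampled, which has probability $m/n$. A change in a correlation requires two coordinates, which has probability at most $(m/n)^2$. We therefore use hypotheses whose variances agree exactly: transition matrices with a single off-diagonal block of entries $\pm\gamma$.

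One calculation then covers both structural classes and both measurement models. It needs no packing, Fano inequality, expansion in powers of $A$, log-determinant estimate, or moment formula for random rotations. The only facts it quotes are Pinsker's inequality and the formula for the divergence between two Gaussians.

We also treat the other two theorems of [1], keeping their numbering. Theorem 1 contains the covariance lower bounds as stated there. Theorem 3 gives the upper bound. Its statement in [1] lacks a sample-size condition and cannot hold without one, so we prove a corrected form.

### B. Related Work

The lower bounds in [1] use three families of hypotheses. Each is thinned by the Gilbert–Varshamov bound and passed to a Fano-type theorem from [3], and the divergence bounds are deferred to a supplement [2]. Dalle and De Castro [4] prove a related bound for sparse $A$ in the $\ell_\infty$ operator norm. They allow observation noise and Markov sampling, which we do not consider. They also use Fano's method, with a sequence of lemmas controlling the deviation of the projected covariance from the case $A=0$. A comparison with $A=0$ changes the variances, which is what our construction avoids.

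For independent observations, Lounici [6] proved lower bounds with missing entries. Covariance hypotheses with a fixed diagonal appear there and in [1]. Azizyan, Krishnamurthy and Singh [5] showed that uniformly random projections contract the divergence between Gaussians, and this is the closest precursor of our Lemma 2. Lemma 1 is Assouad's lemma [7], which was applied to covariance estimation in [8]. Inequality (4) is of a standard type; see [9]. Our contribution is the choice of VAR hypotheses whose whole trajectories have equal variances, together with the symmetry proof of Lemma 2.

For the upper bound, [2] splits the estimator into four terms involving Beta variables and random rotations. We instead average a conditional moment generating function, as in work on sparse Hanson–Wright inequalities [10], [11]. The bound we use on the trajectory covariance is from [12]. Upper bounds for other estimators with missing data appear in [4], [13], [14].

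Section II describes the model. Section III proves the lower bounds, and Section IV proves the upper bound.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Total variation distance is $\mathrm{TV}$ and Kullback–Leibler divergence is $D_{KL}$. The Kronecker product is $\otimes$. The $T\times T$ matrix $J$ has ones just below the diagonal and zeros elsewhere.

## II. Problem Description

The state follows (1) with $\|A\|_2\le\sigma$, where $0<\sigma<1$. The stationary covariance at lag $k$ is $\Sigma^k=\sum_{j\ge0}A^jQ_w(A^{j+k})^\intercal$. A matrix is $s$-sparse if each row has at most $s$ non-zero entries. We take $n\ge2$; the scalar case of Theorem 2 is covered at the end of Section III.

An estimator, possibly randomized, sees $\Psi_t$ and $z_t=\Psi_tx_t$ for $1\le t\le T$. The $\Psi_t$ are iid orthogonal projections of rank $m$, independent of the noise, and of one of two kinds:

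1) *Subsampling:* $\Psi_t$ projects onto a uniformly random set of $m$ coordinates.

2) *Compressive Measurements:* $\Psi_t$ projects onto a uniformly random $m$-dimensional subspace. This is the row space of the measurement matrix in [1], whether or not its rows are orthogonalized.

In both cases the law of $\Psi_t$ is unchanged when coordinates are permuted or their signs are reversed. We use no other property of this law. Put

$$p=\frac mn,\qquad \rho=\frac{n}{m\sqrt T}.$$

The symmetry gives $\mathbb E\Psi_t=pI$. We stack the trajectory into $x=(x_1,\dots,x_T)\in\mathbf R^{nT}$, write $\Gamma$ for its covariance, and set $\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_T)$. The data are then $(\Psi,\Psi x)$.

## III. Fundamental Bounds in Estimation

Throughout this section $c=1/200$. We begin with the covariance matrix.

**Theorem 1.** *Let $A=0$, so that $\Sigma^0=Q_w$. In each case below, for every estimator $\hat\Sigma^0$, there is a $\Sigma^0$ in the given class for which the stated inequality holds with probability at least $1/7$.*

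*(a) For $s$-sparse matrices with $\|\Sigma^0\|_2\le2$, where $2\le s\le n$, in either measurement model:*
$$\|\hat\Sigma^0-\Sigma^0\|_2\ge c\min\{\rho\sqrt s,1\}.$$

*(b) For rank-$r$ matrices with $\|\Sigma^0\|_2\le2$, where $2\le r\le n$, under subsampling:*
$$\|\hat\Sigma^0-\Sigma^0\|_F\ge c\min\{\rho r,1\}.$$

*(c) For diagonal rank-$r$ matrices of unrestricted norm, where $1\le r\le n$, in either model and for any given $R>0$:*
$$\|\hat\Sigma^0-\Sigma^0\|_F\ge\|\hat\Sigma^0-\Sigma^0\|_2\ge R.$$

The classes in [1, Theorem 1] carry no norm bound, so (c) implies both assertions of that theorem. Parts (a) and (b) give bounds that survive when the scale is fixed. The low-rank rate $\rho\sqrt{nr}$ stated in [1] does not survive for independent samples. Indeed, if $m=n$ and $\|\Sigma^0\|_2\le 2$, the sample covariance has mean squared Frobenius error $[(\operatorname{tr}\Sigma^0)^2+\|\Sigma^0\|_F^2]/T\le8r^2/T$.

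The main theorem concerns the transition matrix.

**Theorem 2.** *Consider either measurement model, with $Q_w=I$ and $1\le s,r\le n$. Among matrices with $\|A\|_2\le\sigma$, let $\mathcal A_1$ be those that are $s$-sparse and $\mathcal A_2$ those of rank at most $r$. For every $T\ge1$,*

$$\inf_{\hat A}\sup_{A\in\mathcal A_1}\mathbb P_A\left(\|\hat A-A\|_2\ge c\min\Big\{\frac nm\sqrt{\frac sT},\,\sigma\Big\}\right)\ge\frac17, \tag{2}$$

$$\inf_{\hat A}\sup_{A\in\mathcal A_2}\mathbb P_A\left(\|\hat A-A\|_F\ge c\min\Big\{\frac nm\sqrt{\frac {nr}T},\,\sigma\Big\}\right)\ge\frac17. \tag{3}$$

The hypotheses of [1, Theorem 2] are $s\le Km\sqrt T/n$ and $r\le Km^2T/n^3$ for a constant $K\ge1$. They imply $\rho\sqrt s\le K$ and $\rho\sqrt{nr}\le K$, respectively. Each minimum above is then at least $\sigma/K$ times its first argument, and we recover that theorem. In the sparse case the weaker hypothesis $s=\mathcal O(m^2T/n^2)$ already suffices.

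### Proofs

Call two points of the cube $\{\pm\gamma\}^d$ *neighbours* if they differ in exactly one coordinate. The first lemma reduces estimation to distinguishing neighbours.

**Lemma 1** (Assouad). *Let $\mathbb P_\theta$, $\theta\in\{\pm\gamma\}^d$, satisfy $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$ for all neighbours. For every estimator $\hat\theta$ there is a $\theta$ with*
$$\mathbb P_\theta\big(\|\hat\theta-\theta\|_2\ge\gamma\sqrt{d/8}\big)\ge1/7.$$

*Proof.* If $\theta,\theta'$ differ only in coordinate $j$, the events $|\hat\theta_j-\theta_j|<\gamma$ and $|\hat\theta_j-\theta'_j|<\gamma$ are disjoint. Their probabilities, under $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ respectively, therefore sum to at most $3/2$. So for uniformly random $\theta$, the number $H$ of coordinates with $|\hat\theta_j-\theta_j|\ge\gamma$ satisfies

$$\frac d4\le\mathbb EH\le\frac d8+\frac{7d}8\,\mathbb P(H\ge d/8).$$

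Hence $\mathbb P(H\ge d/8)\ge1/7$. Finally, $\|\hat\theta-\theta\|_2^2\ge\gamma^2H$. ∎

The second lemma supplies the factor $m/n$.

**Lemma 2.** *Let $\Gamma,\Gamma'\succeq I/4$ have the same diagonal. Let $\mathbb P,\mathbb P'$ be the laws of $(\Psi,\Psi x)$ when $x\sim\mathcal N(0,\Gamma)$ and $x\sim\mathcal N(0,\Gamma')$. Then*
$$\mathrm{TV}(\mathbb P,\mathbb P')\le2p\,\|\Gamma-\Gamma'\|_F.$$

*Proof.* We use Pinsker's inequality $2\,\mathrm{TV}^2\le D_{KL}$ and the formula

$$D_{KL}\big(\mathcal N(0,C)\,\|\,\mathcal N(0,C')\big)=\tfrac12\big[\operatorname{tr}(C'^{-1}C-I)-\log\det(C'^{-1}C)\big].$$

Adding the divergences in the two directions cancels the determinants. For $C,C'\succeq I/4$ this gives

$$\mathrm{TV}\big(\mathcal N(0,C),\mathcal N(0,C')\big)^2\le\tfrac18\operatorname{tr}\big[(C-C')C^{-1}(C-C')C'^{-1}\big]\le2\|C-C'\|_F^2. \tag{4}$$

Let $D=\Gamma-\Gamma'$. Condition on $\Psi$ and apply (4) on its range, where both covariances are still at least $I/4$. Averaging over $\Psi$ and using Jensen's inequality,

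$$\mathrm{TV}(\mathbb P,\mathbb P')^2\le2\,\mathbb E\|\Psi D\Psi\|_F^2=2\sum_{i\ne j}\sum_{k\ne l}D_{ij}D_{kl}\,\mathbb E[\Psi_{ik}\Psi_{jl}],$$

because $D$ has zero diagonal. Unless $\{i,j\}=\{k,l\}$, one of the four indices occurs exactly once. Reversing the sign of that coordinate shows that the expectation is zero. Since $\Psi\succeq0$ implies $\Psi_{ij}^2\le\Psi_{ii}\Psi_{jj}$, we get

$$\mathrm{TV}(\mathbb P,\mathbb P')^2\le2\sum_{i\ne j}D_{ij}^2\,\mathbb E[\Psi_{ii}\Psi_{jj}+\Psi_{ij}^2]\le4\sum_{i\ne j}D_{ij}^2\,\mathbb E[\Psi_{ii}\Psi_{jj}].$$

Each diagonal entry of $\Psi$ has mean $p$. Entries from different times are independent. The $n$ entries from one time are exchangeable with constant sum $m$, so for two of them

$$\operatorname{Var}(\Psi_{ii})+(n-1)\operatorname{Cov}(\Psi_{ii},\Psi_{jj})=0.$$

In either case $\mathbb E[\Psi_{ii}\Psi_{jj}]\le p^2$, which proves the lemma. ∎

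We now choose the hypotheses. Given positive integers $a,b$ with $a+b\le n$, put

$$d=ab,\qquad\gamma=\tfrac1{24}\min\{\rho,\ \sigma/\sqrt d\}. \tag{5}$$

For $\theta\in\{\pm\gamma\}^d$, let $B_\theta$ be the $n\times n$ matrix that holds $\theta$ in rows $1,\dots,a$ and columns $a+1,\dots,a+b$, and is zero elsewhere. Then $B_\theta^2=0$ and $\|B_\theta\|_2\le\gamma\sqrt d\le\sigma/24$.

Suppose a family of processes indexed by $\theta$ satisfies

$$\Gamma_\theta\succeq I/4,\qquad\operatorname{diag}\Gamma_\theta=\operatorname{diag}\Gamma_{\theta'},\qquad\|\Gamma_\theta-\Gamma_{\theta'}\|_F\le6\gamma\sqrt T \tag{6}$$

for all neighbours. By Lemma 2, neighbours are at total variation distance at most $12\gamma/\rho\le1/2$. By Lemma 1, every estimator then has, for some $\theta$,

$$\mathbb P_\theta\Big(\|\hat\theta-\theta\|_2\ge\tfrac1{68}\min\{\rho\sqrt d,\sigma\}\Big)\ge\frac17. \tag{7}$$

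We read $\hat\theta$ from the corresponding block of the estimated matrix. Thus $\|\hat\theta-\theta\|_2$ is at most the Frobenius error, and when $a=1$ it is at most the operator-norm error. It remains to check (6) and choose $a,b$. The value of $c$ comes from $68\sqrt6<200$. Item 1 proves Theorem 1, and items 2 and 3 prove Theorem 2 independently of it.

*1) Covariance Matrix:* Take $A=0$ and $\Sigma^0=I+B_\theta+B_\theta^\intercal$, with $1$ in place of $\sigma$ in (5) and (7). This matrix has unit diagonal and eigenvalues in $[11/12,13/12]$. A sign change moves $\Gamma_\theta=I_T\otimes\Sigma^0$ by $2\gamma\sqrt{2T}$ in Frobenius norm, so (6) holds.

For (a), take $a=1$ and $b=s-1\ge s/2$.

For (b), take $a=\lceil r/2\rceil$ and $b=\lfloor r/2\rfloor$, so that $d\ge r^2/6$. Then set the last $n-r$ coordinates of each $x_t$ to zero, which makes the covariance rank $r$. This operation commutes with subsampling. The new data are therefore a function of the old, and (7) still holds.

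For (c), let $\Sigma^0=\operatorname{diag}(\lambda(1+\theta),1,\dots,1,0,\dots,0)$ have $r$ non-zero entries, where $\theta=\pm1/(8\sqrt T)$. Only the first coordinates of the $x_t$ depend on $\theta$, and after division by $\sqrt\lambda$ their joint law is $\mathcal N(0,(1+\theta)I_T)$. By (4), $\mathrm{TV}^2\le1/8$. Lemma 1 with $d=1$ gives an error of at least $\lambda/(8\sqrt{8T})$ in the first diagonal entry, with probability at least $1/7$. Now take $\lambda$ large. ∎

*2) Sparse Transition Matrix:* Take $A=B_\theta$ and $Q_w=I$. Since $A^2=0$, we have $x_1=w_0$ and $x_t=w_{t-1}+Aw_{t-2}$ for $t\ge2$. Hence

$$\Gamma_\theta=G_\theta G_\theta^\intercal,\qquad G_\theta=I+J\otimes B_\theta.$$

The singular values of $G_\theta$ lie in $[1/2,3/2]$, so $\Gamma_\theta\succeq I/4$. The diagonal entries of $\Gamma_\theta$ are the squared row norms of $G_\theta$, which do not depend on the signs in $\theta$. For neighbours,

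$$\|\Gamma_\theta-\Gamma_{\theta'}\|_F\le(\|G_\theta\|_2+\|G_{\theta'}\|_2)\,\|G_\theta-G_{\theta'}\|_F\le3\cdot2\gamma\sqrt T.$$

So (6) holds for every choice of $a,b$. With $a=1$ and $b=\lceil s/2\rceil$, the matrix $A$ is $s$-sparse and $d\ge s/2$. Then (7) gives (2).

*3) Low-Rank Transition Matrix:* Use the same processes with $a=\lceil r/2\rceil$ and $b=\lfloor n/2\rfloor$. The rank of $A$ is at most $r$ and $d\ge nr/6$. Then (7) gives (3). ∎

*Remark.* Three variants of Theorem 2 follow at once.

- *Rank exactly $r$.* Each $B_\theta$ in item 3 is a limit of such matrices, and the law of the data is continuous in $A$ in total variation. The slack in $c$ absorbs the perturbation.
- *Stationary start.* Our processes are stationary from time 2. Discarding the first observation gives the theorem for a stationary start, with $T+1$ in place of $T$ in the bounds.
- *The case $n=1$.* Take $A=\pm\gamma$, with $d=1$ in (5). The divergence between the two laws is $2\gamma^2\sum_{t<T}\mathbb Ex_t^2\le2\gamma^2T/(1-\gamma^2)\le1/2$, so Pinsker's inequality and Lemma 1 apply.

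## IV. Achievable Estimation Error Bounds

As in [1], suppose that two views $z_t^i=\Psi_t^ix_t$, $i=1,2$, are available, with all projections independent. For $0\le k<T$, the estimator of [1] is

$$\hat\Sigma^k=\frac1\tau\sum_{t=1}^{T-k}z_t^1(z_{t+k}^2)^\intercal,\qquad\tau=p^2(T-k).$$

**Theorem 3.** *Let $L=\|Q_w\|_2/(1-\sigma)^2$ and $\phi(y)=\max\{\sqrt{y/\tau},\,y/\tau\}$. For $0<\delta<1$, put $y_1=\log(4n^2/\delta)$ and $y_2=5n+\log(4/\delta)$. In either measurement model, with probability at least $1-\delta$,*

$$\|\hat\Sigma^k-\Sigma^k\|_{\max}\le7L\,\phi(y_1),\qquad\|\hat\Sigma^k-\Sigma^k\|_2\le14L\,\phi(y_2).$$

The bounds stated in [1, Theorem 3] are $\mathcal O(L\sqrt{y_1/\tau})$ and $\mathcal O(L\sqrt{ny_1/\tau})$. The first follows when $\tau\ge y_1$. Since $y_2\le5ny_1$, the second follows when $\tau\ge y_2$, and for fixed $\delta$ it improves by a factor $\sqrt{\log n}$. Outside these ranges, those bounds are no better in order than the error of the zero estimator, because $\|\Sigma^k\|_2\le L$.

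Some such restriction is necessary. If $m=n$, $A=0$ and $Q_w=I$, then $T\hat\Sigma^0_{11}$ is chi-squared with $T$ degrees of freedom. Its $(1-\delta)$-quantile grows like $\log(1/\delta)$ as $\delta\to0$, not like $\sqrt{\log(1/\delta)}$.

*Proof.* By scaling, assume $L=1$. The trajectory is obtained by applying $\sum_{j\ge0}J^j\otimes A^j$ to the stacked noise. This matrix has norm at most $1/(1-\sigma)$, so $\|\Gamma\|_2\le1$.

Fix unit vectors $u,v$. For $1\le t\le T-k$, put

$$u_t=\Psi_t^1u,\qquad v_t=\Psi_{t+k}^2v,\qquad q_t=\|u_t\|_2^2\|v_t\|_2^2,\qquad\mu_t=u_t^\intercal\,\mathbb E[x_tx_{t+k}^\intercal]\,v_t.$$

The pairs $(q_t,\mu_t)$ are independent, with $\mu_t^2\le q_t\le1$ and $\mathbb Eq_t=p^2$.

Write $S=\tau u^\intercal\hat\Sigma^kv=x^\intercal Wx$, where $W$ has the block $u_tv_t^\intercal$ in position $(t,t+k)$ and zeros elsewhere. Then $\|W\|_2\le1$ and $\|W\|_F^2=\sum_tq_t$. Given the projections, diagonalizing $\frac12\Gamma^{1/2}(W+W^\intercal)\Gamma^{1/2}$ shows that $S$ has the law of $\sum_j\nu_jg_j^2$, where the $g_j$ are iid standard normal and

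$$|\nu_j|\le1,\qquad\sum_j\nu_j=\sum_t\mu_t,\qquad\sum_j\nu_j^2\le\sum_tq_t.$$

For $|h|\le1/4$ we have $\mathbb Ee^{hg_j^2}=(1-2h)^{-1/2}\le e^{h+2h^2}$. So for $|\lambda|\le1/4$,

$$\mathbb Ee^{\lambda S}\le\prod_t\mathbb Ee^{Y_t},\qquad Y_t=\lambda\mu_t+2\lambda^2q_t.$$

Here $|Y_t|\le\frac32|\lambda|\sqrt{q_t}\le1$, and therefore

$$\mathbb Ee^{Y_t}\le1+\mathbb EY_t+\mathbb EY_t^2\le\exp(\lambda\mathbb E\mu_t+5\lambda^2p^2).$$

It follows that $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{5\lambda^2\tau}$. Markov's inequality with $\lambda=\pm\frac14\min\{1,\sqrt{y/\tau}\}$ gives

$$\mathbb P\big(|S-\mathbb ES|>6\tau\phi(y)\big)\le2e^{-y}.$$

Next we bound the bias. The matrix $\mathbb E\hat\Sigma^k$ is the average of $\mathbb E[x_tx_{t+k}^\intercal]$ over $1\le t\le T-k$, and

$$\big\|\Sigma^k-\mathbb E[x_tx_{t+k}^\intercal]\big\|_2=\Big\|\sum_{j\ge t}A^jQ_w(A^{j+k})^\intercal\Big\|_2\le\frac{\|Q_w\|_2\,\sigma^t}{1-\sigma}.$$

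These bounds sum to at most $L=1$. The bias is thus at most $1/(T-k)$, which is at most $\phi(y)$ when $y\ge1$. For such $y$,

$$\mathbb P\big(|u^\intercal(\hat\Sigma^k-\Sigma^k)v|>7\phi(y)\big)\le2e^{-y}. \tag{8}$$

For the first claim, apply (8) with $y=y_1$ to the $n^2$ pairs of coordinate vectors. For the second, the unit sphere has a $1/4$-net of at most $9^n$ points, and every matrix $D$ satisfies $\|D\|_2\le2\max|u^\intercal Dv|$ over pairs from this net [15, Sections 4.2 and 4.4]. Apply (8) with $y=y_2$ to these pairs. Each of the two union bounds has failure probability at most $\delta/2$. ∎

## V. Conclusion

The transition-matrix lower bounds of [1] follow from two observations. Changing a sign in an off-diagonal block of $A$ leaves every variance of the trajectory unchanged. Random projection then shrinks the resulting change in covariance by a factor of order $m/n$. Assouad's lemma turns these facts into the sparse bound when the block has one row, and into the low-rank bound when it has about $r/2$ rows. The argument applies to any iid projections whose law is invariant under permutations and sign changes of the coordinates.

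## References

[1] M. Rao, T. Javidi, Y. C. Eldar, and A. Goldsmith, "Fundamental estimation limits in autoregressive processes with compressive measurements," in *Proc. IEEE ISIT*, 2017, pp. 2895–2899.

[2] M. Rao, T. Javidi, Y. C. Eldar, and A. Goldsmith, "Fundamental estimation in autoregressive processes with compressive measurements: Proofs," https://stanford.edu/~milind/papers/system_id_isit_proof.pdf.

[3] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[4] G. Dalle and Y. De Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327.

[5] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[6] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," *Bernoulli*, vol. 20, no. 3, pp. 1029–1058, 2014.

[7] P. Assouad, "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris Sér. I*, vol. 296, pp. 1021–1024, 1983.

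[8] T. T. Cai, C.-H. Zhang, and H. H. Zhou, "Optimal rates of convergence for covariance matrix estimation," *The Annals of Statistics*, vol. 38, no. 4, pp. 2118–2144, 2010.

[9] L. Devroye, A. Mehrabian, and T. Reddad, "The total variation distance between high-dimensional Gaussians," arXiv:1810.08693.

[10] S. Zhou, "Sparse Hanson–Wright inequalities for subgaussian quadratic forms," arXiv:1510.05517.

[11] S. Park, X. Wang, and J. Lim, "Sparse Hanson–Wright inequality for a bilinear form of sub-Gaussian variables," arXiv:2209.05685.

[12] M. Rao, A. Kipnis, T. Javidi, Y. C. Eldar, and A. Goldsmith, "System identification from partial samples: Non-asymptotic analysis," in *Proc. IEEE CDC*, 2016, and its supplementary proofs.

[13] A. Jalali and R. Willett, "Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes," arXiv:1802.09511.

[14] A. K. Ruwanpathirana, H. Tyagi, and S. G. W. Wang, "Learning structured linear dynamical systems from missing observations," arXiv:2610.11869.

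[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
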